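# Finding Favourite Tuples under Concave Piecewise-Linear Utilities: One Logarithm per Piece in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A user with unknown preferences can be guided to a good tuple in a database by being asked to compare pairs of its tuples. Zhang, Tatti and Gionis showed that, for a linear utility in fixed dimension, regret $\epsilon$ is reached with about $\log(1/\epsilon)\log n$ comparisons in one pass over a random-order stream of $n$ tuples. They left more general utilities open. We study how far their guarantee extends to concave utilities that are the minimum of $k$ unknown affine functions of slope at most one.

For every fixed $k$ and fixed dimension $d\ge3$, we show that the correct power of $\log(1/\epsilon)$ is exactly $k$, among bounds that are polylogarithmic in $n$. For the lower bound, we construct $\log^{k-o(1)}(1/\epsilon)$ tuples with three attributes of which even an offline algorithm must compare a constant fraction. For the upper bound, we give a single-pass algorithm that, with high probability, makes $\log^{k+o(1)}(1/\epsilon)\log n$ comparisons on a random-order stream of tuples with distinct utilities. Concavity is essential: the maximum of two affine functions already requires a number of comparisons that is polynomial in $1/\epsilon$.

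**Keywords:** preference learning, pairwise comparisons, lower bounds, streaming algorithms

## 1 Introduction

**Table 1.** Worst-case number of comparisons for regret $\epsilon$, where $\lambda=\log(1/\epsilon)$ and both $d\ge3$ and $k$ are fixed. Upper bounds hold with high probability for one pass in random order. Lower bounds hold offline.

| Utility | Lower bound | Upper bound |
|---|---|---|
| Linear | $\Omega(\lambda)$ [13] | $O(\lambda\log\lambda\,\log n)$ [17] |
| Minimum of $k$ affine functions | $\Omega((\lambda/\log\lambda)^k)$, with $n=O(\lambda^k)$ (Theorem 1) | $\lambda^k(\log\lambda)^{O(1)}\log n$ (Theorem 4) |
| Maximum of two affine functions | $\Omega(\epsilon^{-(d-1)/2})$ (Proposition 2) | – |

Helping a user to choose from a large database requires learning something about that user's taste. A convenient way is to show two tuples and ask which is better. Each question takes human effort, so the number of questions is the main cost.

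Zhang, Tatti and Gionis [17] proved that this cost is small when utility is linear in the $d$ attributes. Their algorithm sorts a random sample of $O(d\log(d/\epsilon))$ tuples and uses it to discard a constant fraction of the remaining tuples. After $O(\log n)$ samples it has found a tuple of regret $\epsilon$. It reads the data once and only shows real tuples. One of the future directions they name is to allow more general utility functions.

Some generalizations are immediate. A polynomial of fixed degree with bounded coefficients is linear in its monomials, so it only changes the dimension. However, many preferences are governed by a bottleneck, and a bottleneck is a minimum of several functions.

**Example 1.** Two people look for a flat together. Each has a linear utility, and they judge a flat by how happy it makes the less happy of them. This is the *least misery* rule of group recommendation [2]. The system hears their joint verdict on two flats, but not whose opinion decided it. Utilities of the same form describe perfect complements (Leontief utilities) and max-min decisions under finitely many priors [6].

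In this paper we consider utilities that are the minimum of $k$ affine *pieces*. The pruning rule of [17] no longer applies, since the difference of two compared tuples says little when they lie on different pieces. It is not clear that any bound polylogarithmic in $1/\epsilon$ survives. We show that one does, and that each piece costs one factor of $\log(1/\epsilon)$.

Our contributions are as follows (see also Table 1).

- (*i*) For $d\ge3$ and small $\epsilon$, we prove a lower bound that is roughly the $k$-th power of the sample size in [17]. Three attributes suffice to force the exponent $k$, however large $k$ is.
- (*ii*) For fixed $d$ and $k$, we give a single-pass algorithm for random-order streams that attains this exponent. Its analysis rests on a geometric Ramsey-type theorem, which is our main technical result.
- (*iii*) We deduce that the same exponent governs the search for the exact top tuple, as a function of the number of bits per attribute.
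- (*iv*) We observe that no polylogarithmic bound holds for convex utilities with two pieces.

Section 2 defines the problem and Section 3 discusses related work. The lower bounds are in Section 4 and the algorithm is in Section 5. We conclude in Section 6. All proofs are in the appendices.

## 2 Problem definition

Logarithms are to base 2, and norms are Euclidean. We take $0<\epsilon\le1/4$ and write $\lambda=\log(1/\epsilon)$. Let $\mathcal F_k$ be the class of functions on $\mathbb R^d$ of the form
$$f(x)=\min_{r\in[k]}\,(u_r\cdot x+b_r),\qquad \|u_r\|\le1 .$$

**Problem 1 (Interactive regret minimization with $k$ pieces).** We are given $k$, $\epsilon$, and a database $D$ of $n$ tuples in the unit ball of $\mathbb R^d$. An oracle holds an unknown function $\mathrm{util}\in\mathcal F_k$. Given two tuples of $D$, it reports the one with higher utility. Using few comparisons, find an *$\epsilon$-regret tuple*, that is, $x'\in D$ with
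$$\mathrm{util}(x^*)-\mathrm{util}(x')\le\epsilon,$$
where $x^*$ is the best tuple of $D$.

If $c=\mathrm{util}(x^*)>0$, this is a regret ratio of $\epsilon/c$, which is the guarantee of [17]. Adding a constant to all pieces makes $c=1$ and changes no comparison. Hence our lower bounds also apply to the regret ratio.

**Assumption 1.** The tuples of $D$ have distinct utilities.

This is the default setting of [17], and our hard instances satisfy it.

**Definition 1 (Computational models).** A *single-pass* algorithm receives the tuples one at a time, and can compare or return only tuples that it has stored. Its memory is the number of stored tuples. An *offline* algorithm sees all of $D$ in advance and has unlimited memory.

## 3 Related work

**Interactive regret minimization.** Nanongkai et al. [13] introduced the problem for linear utilities. They gave an algorithm that shows artificial tuples, and a lower bound of $\Omega(d\log(1/\epsilon))$. Xie et al. [16] required every displayed tuple to be real. The closest work to ours is [17], whose scheme of successive filters we reuse.

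**Nonlinear utilities.** Regret-minimizing subsets have been studied without interaction for convex, concave and multiplicative utilities [5, 14]. Korhonen et al. [12] use comparisons to discard alternatives under a quasi-concave utility. Convex functions can be minimized by comparisons when the algorithm may query arbitrary points of the domain [8], which is not possible in a finite database. We know of no earlier worst-case bound for Problem 1 with $k\ge2$ that is polylogarithmic in $n$ and $1/\epsilon$, and of no lower bound beyond those inherited from $k=1$.

**Active learning.** Inference from a sorted sample is due to Kane et al. [10, 11]. We use two ideas from [11]: the symmetrization argument, and the adversary that hides one exceptional point in a fixed order. That paper also shows that exact inference for halfspaces fails in three dimensions. Hopkins et al. [7] study such inference with bounded memory. Cohen-Addad et al. [3] bound the comparisons needed for linear optimization over a finite set by its *conic dimension*. The chains of Section 5 are the approximate analogue, for $\mathcal F_k$, of their conically independent sequences.

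**Ramsey theory.** Our bound on chains uses the theorem of Alon et al. [1] on homogeneous pairs of sets of vectors, and John's theorem [9]. Giving each element $k$ coordinates, one per piece, is in the spirit of Seidenberg's proof [15] of the Erdős–Szekeres theorem [4].

## 4 Finding a tuple: lower bounds

In this section we construct databases in which sorting all tuples but one does not rule out that the last is the clear winner.

Number the tuples $1,\dots,n$, and think of $-i$ as the default utility of tuple $i$. To make tuple $j$ the winner, every piece must be raised at $j$. An affine piece cannot in general be raised at a single tuple. However, every other tuple needs only one piece to hold it down, so the pieces can share this work.

We identify the tuples with the words of length $k$ over an alphabet of size $H$, in lexicographic order. Piece $r$ holds down the earlier words that first differ from $j$ in position $r$. Piece 1 also holds down all later words. Letters are encoded as terms of a geometric progression, so precision $\epsilon$ allows $H$ to be nearly $\log(1/\epsilon)$.

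**Example 2.** For $k=2$ there are $H$ blocks of $H$ tuples. They lie on a saddle surface, at the points $(i,\,p_i,\,i\,p_i)$, where $p_i$ is increasing. It grows geometrically from block to block, and its offset from the base value of its block grows geometrically within each block.

The first piece adds a multiple of $p_i(j+1-i)$ to the default utility. This is negligible on earlier blocks and non-positive after $j$. The second piece adds a multiple of $(p_i-\pi)(i-i_0)$, where $\pi$ is the base value of the block of $j$ and $i_0$ is the last index before that block. This is non-negative everywhere and negligible on the earlier tuples of that block. Only tuple $j$ is raised appreciably by both.

**Theorem 1.** *Let $d\ge3$ and $k\ge1$, and suppose that $\lambda\ge16k^2\log(d\lambda)$. There is a database in $\mathbb R^d$ whose size satisfies*
$$\left(\frac{d\lambda}{96\,k^3\log(d\lambda)}\right)^{k}\le n\le(d\lambda)^k$$
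*with the following property. Suppose that, for every utility in $\mathcal F_k$ satisfying Assumption 1, a randomized offline algorithm returns an $\epsilon$-regret tuple within $Q$ comparisons with probability at least $2/3$. Then $Q\ge n/3-1/2$.*

On this database, nothing beats a sequential scan by more than a constant factor.

If the minimum is replaced by a maximum, one piece can lift any extreme tuple by itself. A standard packing argument then gives a much larger bound.

**Proposition 2.** *Fix $d\ge2$. If the utility may be the maximum of two affine functions with gradients of norm at most one, then finding an $\epsilon$-regret tuple with probability $2/3$ requires $\Omega(\epsilon^{-(d-1)/2})$ comparisons in the worst case, as $\epsilon\to0$.*

Both results are proved in Appendix A.

## 5 Finding a tuple: a matching algorithm

In this section we show that the exponent $k$ in Theorem 1 cannot be increased in any fixed dimension.

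Let $S=(y_1,\dots,y_m)$ be a list of tuples sorted by decreasing utility. We say that $S$ *prunes* $x$ if, for every $f\in\mathcal F_k$,
$$f(y_1)\ge\dots\ge f(y_m)\quad\Longrightarrow\quad f(x)\le f(y_1)+\epsilon. \tag{1}$$
This is a semialgebraic condition in $k(d+1)$ real unknowns, and testing it needs no comparisons. The sample size at which it becomes effective is controlled by the following notion.

**Definition 2 (Chain).** Points $x_1,\dots,x_N$ of the unit ball form a *chain* if for every $j\ge2$ there is $f_j\in\mathcal F_k$ with
$$f_j(x_j)-\epsilon>f_j(x_1)\ge f_j(x_2)\ge\dots\ge f_j(x_{j-1}).$$

**Theorem 3.** *Fix $d,k\ge1$ and let $\gamma=dk(k+1)(2k+1)$. There is a constant $C=C(d,k)$ such that every chain in $\mathbb R^d$ has length at most*
$$t=\lceil C\lambda^k(\log\lambda)^\gamma\rceil .$$

For $k=1$, a bound of order $d\lambda$ comes from a volume argument: the body generated by the differences of the points keeps growing, and its volume can double only about $d\lambda$ times. One would like to keep such a body for each of $k$ pieces and multiply the bounds. The obstacle is that each $f_j$ distributes the earlier points among the pieces in its own way.

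We therefore let each index carry, for each piece, an inner and an outer ellipsoid, and we run a binary search on their volumes. The states of this search are boxes in a cube of side $O(\lambda)$ in $\mathbb R^k$, which is the source of $\lambda^k$. When the search gets stuck, one dimension of one piece can be removed. Each removal costs only a power of $\log\lambda$.

**Algorithm 1.** Single-pass search with $k$ pieces.

1. Start with no completed lists and an empty current list $S$.
2. For each arriving tuple $x$:
   - if a completed list prunes $x$, discard $x$;
   - otherwise insert $x$ into $S$ by binary search;
   - if $|S|=4t$, declare $S$ completed and start a new empty list.
3. Return the best of the top tuples of all non-empty lists.

This is the scheme of [17], with a fixed sample size and the pruning rule (1).

**Theorem 4.** *Fix $d,k\ge1$ and let $n\ge2$. Under Assumption 1, whenever the stream is stopped, Algorithm 1 returns an $\epsilon$-regret tuple among those that have arrived. If the order is uniformly random, then with probability at least $1-1/n$ it stores $O(t\log n)$ tuples and makes*
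$$O(t\log t\,\log n)=O\big(\lambda^k(\log\lambda)^{\gamma+1}\log n\big)$$
*comparisons.*

The database of Theorem 1 has $\log n=O(\log\lambda)$. Hence, for fixed $d\ge3$ and $k$, a bound of the form $O(\lambda^a\,\mathrm{polylog}\,n)$ is achievable for every $a>k$ and for no $a<k$.

The same exponent appears when no regret is allowed.

**Corollary 5.** *Fix $d\ge3$ and $k\ge1$. Suppose that Assumption 1 holds and that all attributes are integer multiples of $2^{-\beta}$, where $\beta$ is a sufficiently large integer. The top tuple can be found in one random-order pass with $\beta^k(\log\beta)^{O(1)}\log n$ comparisons, with probability at least $1-1/n$. On some such database with at most $\beta^k$ tuples, finding it with probability $2/3$ requires $\Omega((\beta/\log\beta)^k)$ comparisons.*

Theorems 3 and 4 and Corollary 5 are proved in Appendix B.

## 6 Conclusion

In fixed dimension $d\ge3$, the guarantee of [17] extends to concave utilities with a fixed number $k$ of pieces, at the unavoidable price of raising $\log(1/\epsilon)$ to the power $k$.

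Several questions remain. Our bounds differ by the factor $\log n$ and by a large power of $\log\log(1/\epsilon)$, so the sample size we prove sufficient is not a practical one. The upper bound also deteriorates quickly with $d$. We do not know whether $\mathrm{poly}(d,\log(1/\epsilon),\log n)$ comparisons suffice for $k=2$. Finally, we have not determined the exponent for $d=2$, or treated oracles that declare ties.

## A Proofs for Section 4

We say that utilities $f_1,\dots,f_n$ *hide a winner with margin $\mu>0$* among $x_1,\dots,x_n$ if, for every $j$:

- the values $f_j(x_i)$ for $i\ne j$ are strictly decreasing in $i$, and
- $f_j(x_j)\ge f_j(x_i)+\mu$ for all $i\neq j$.

**Lemma 6.** *Suppose that $f_1,\dots,f_n$ hide a winner. If, under each $f_j$, an algorithm returns $x_j$ within $Q$ comparisons with probability at least $2/3$, then $Q\ge n/3-1/2$.*

*Proof.* Fix the random bits and run the algorithm under $f_1$, stopping it if it asks for more than $Q$ comparisons. The smaller index wins every comparison, and at most $2Q+1$ tuples are compared or returned. If $x_j$ is any other tuple, the run under $f_j$ is identical, and so it fails. Averaging over $j$ and the random bits gives $(2Q+1)/n\ge2/3$. ∎

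If $\mu>\epsilon$, then $x_j$ is the only $\epsilon$-regret tuple under $f_j$, so Lemma 6 applies to Problem 1. The next lemma states what we need from the pieces.

**Lemma 7.** *Let $x_1,\dots,x_n$ be tuples, and let $\iota$ and $\varphi_j^r$, for $j\in[n]$ and $r\in[k]$, be affine functions with gradients of norm at most $\Gamma$. Suppose that $\iota(x_i)=i$ for all $i$, and that for every $j$:*

1. *$\varphi_j^r(x_j)=1$ for all $r$;*
2. *$\varphi_j^r(x_i)\ge0$ whenever $i<j$ or $r\ge2$;*
3. *for each $i<j$, some $r$ has $\varphi_j^r(x_i)\le1/(2n)$;*
4. *$0\ge\varphi_j^1(x_{j+1})\ge\dots\ge\varphi_j^1(x_n)$.*

*Then there are utilities in $\mathcal F_k$ that hide a winner with margin $1/(4n\Gamma)$.*

*Proof.* Let $F_j=\min_r(n\varphi_j^r-\iota)$. Then $F_j(x_j)=n-j\ge0$. For $i<j$ we have $F_j(x_i)\in[-i,-i+1/2]$. For $i>j$ we have $F_j(x_i)=n\varphi_j^1(x_i)-i$, which is at most $-i$ and strictly decreasing in $i$. So the functions $F_j$ hide a winner with margin $1/2$. Finally, $F_j/(2n\Gamma)\in\mathcal F_k$. ∎

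Both constructions below use the following notation. Let $H\ge2$, $n=H^k$ and $K=4n^2$. Let $(w_1(i),\dots,w_k(i))$ be the $i$-th word of $[H]^k$ in lexicographic order. Note that $\log K=2+2k\log H\le4k\log H$.

**Lemma 8.** *There are $H^k$ tuples in the unit ball of $\mathbb R^3$ among which utilities in $\mathcal F_k$ hide a winner with margin greater than $2^{-8k^2H\log H}$.*

*Proof.* Define
$$e_r(i)=K^{w_r(i)-rH-1},\qquad p_i=\sum_{r=1}^k e_r(i),\qquad x_i=\frac12\Big(\frac in,\ p_i,\ \frac{i\,p_i}n\Big).$$
We have $K^{-kH}\le e_r(i)\le1/K$ and $e_{r+1}(i)\le e_r(i)/K$. In particular $p_i\le1$ and $\|x_i\|\le1$. If the words of $i<j$ first differ in position $r$, then
$$\sum_{s\ge r}e_s(i)\le2e_r(i)\le\frac2K\,e_r(j). \tag{2}$$
Hence $p_i$ is increasing in $i$.

Fix $j$. For $r\ge2$, let $\pi_r=\sum_{s<r}e_s(j)$, and let $i_r+1$ be the first index whose word shares its first $r-1$ letters with that of $j$. Set
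$$\varphi_j^1(x_i)=\frac{p_i\,(j+1-i)}{p_j},\qquad 
\varphi_j^r(x_i)=\frac{(p_i-\pi_r)(i-i_r)}{(p_j-\pi_r)(j-i_r)}\quad(r\ge2).$$
Expanding the numerators in $1$, $i$, $p_i$ and $ip_i$ writes them as affine functions of $x_i$ with gradients of norm at most $5n$. The denominators are at least $K^{-kH}$, and $\iota$ has gradient of norm $2n$. So we may take $\Gamma=5nK^{kH}$.

We check the conditions of Lemma 7. Condition 1 is clear. Condition 4 holds because $p_i$ is positive and increasing.

Condition 2 is clear for $r=1$. Let $r\ge2$. If $i>i_r$, then $p_i\ge p_{i_r+1}>\pi_r$. If $i\le i_r$, then $i$ and $j$ first differ before position $r$, and (2) gives $p_i<\pi_r$. In both cases the numerator is non-negative.

For condition 3, let $i<j$ first differ in position $r$. If $r=1$, then (2) gives $\varphi_j^1(x_i)\le2n/K=1/(2n)$. If $r\ge2$, then $i_r<i<j$, and (2) gives $\varphi_j^r(x_i)\le2/K$.

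The resulting margin is $1/(20n^2K^{kH})>K^{-(kH+2)}$, and $(kH+2)\log K\le8k^2H\log H$. ∎

With more attributes, the same precision accommodates more letters.

**Lemma 9.** *Let $H=ms$, where $m,s\ge2$ are integers and $1+(k+1)m\le d$. There are $H^k$ tuples in the unit ball of $\mathbb R^d$ among which utilities in $\mathcal F_k$ hide a winner with margin greater than $2^{-8ks\log H}$.*

*Proof.* For $\alpha\in[m]$ let $\sigma_\alpha(w)=K^{\min(0,\,w-\alpha s)}$, which is non-decreasing in $w$. Let $x_i$ have the coordinates
$$\frac in,\qquad \sigma_\alpha(w_r(i))\quad(\alpha\in[m],\ r\in[k]),\qquad \frac in\,\sigma_\alpha(w_1(i))\quad(\alpha\in[m]),$$
all divided by $2n$, and pad with zeros. There are $1+(k+1)m\le3kH\le3n$ listed coordinates, so $\|x_i\|\le1$.

Fix $j$, put $\alpha_r=\lceil w_r(j)/s\rceil$, and let
$$\psi^r(i)=\sigma_{\alpha_r}(w_r(i))\,/\,\sigma_{\alpha_r}(w_r(j)).$$
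Set $\varphi_j^1(x_i)=(j+1-i)\,\psi^1(i)$, and $\varphi_j^r(x_i)=\psi^r(i)$ for $r\ge2$. Each $\psi^r$ is positive, equals 1 at $j$, and is at most $1/K$ when $w_r(i)<w_r(j)$. Moreover, $\psi^1$ is non-decreasing in $i$. These facts give the four conditions of Lemma 7.

The denominators are at least $K^{-(s-1)}$, so we may take $\Gamma=5n^2K^{s-1}$. The margin is $1/(20n^3K^{s-1})>K^{-(s+1)}$, and $(s+1)\log K\le8ks\log H$. ∎

*Proof of Theorem 1.* Let
$$s=\Big\lfloor\frac{\lambda}{8k^2\log(d\lambda)}\Big\rfloor\ge2,\qquad m=\max\Big\{1,\Big\lfloor\frac{d-1}{k+1}\Big\rfloor\Big\},\qquad H=ms .$$
Then $s\ge\lambda/(16k^2\log(d\lambda))$, $m\ge d/(6k)$ and $H\le d\lambda$. These give the bounds on $n=H^k$. Use Lemma 8 if $m=1$, padding with zeros, and Lemma 9 otherwise. In both cases the margin exceeds $2^{-\lambda}=\epsilon$, and Lemma 6 completes the proof. ∎

*Proof of Proposition 2.* The unit sphere contains $n=\Omega(\epsilon^{-(d-1)/2})$ points at pairwise distance at least $\sqrt{8\epsilon}$. They satisfy $x_i\cdot x_j\le1-4\epsilon$ for $i\ne j$. Choose a unit vector $v$ and a numbering such that $v\cdot x_i$ is strictly decreasing, and let
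$$f_j(x)=\max\{\epsilon\,v\cdot x,\ \ x_j\cdot x-1+3\epsilon\}.$$
Then $f_j(x_j)=3\epsilon$, and $f_j(x_i)=\epsilon\,v\cdot x_i$ for $i\ne j$. These utilities hide a winner with margin $2\epsilon$, so Lemma 6 applies. ∎

## B Proofs for Section 5

In this appendix, all implicit constants depend only on $d$ and $k$. Ellipsoids are closed, full-dimensional and centred at the origin.

We use John's theorem [9]: for every origin-symmetric convex body $W\subset\mathbb R^m$ there is an ellipsoid $E$ with $E\subseteq W\subseteq\sqrt m\,E$. We also use the following result.

**Lemma 10 (Alon et al. [1]).** *For every $m$ there is $c_m>0$ with the following property. Any two finite multisets $P,P'$ of vectors in $\mathbb R^m$ have sub-multisets, of sizes at least $c_m|P|$ and $c_m|P'|$, such that the inner products between them are either all non-negative or all negative.*

### B.1 Representations of a chain

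Fix a chain $x_1,\dots,x_N$ with witnesses $f_j(x)=\min_r(u_j^r\cdot x+b_j^r)$, where $f_1\in\mathcal F_k$ is arbitrary. For $i<j$ define the *gap*
$$g(i,j)=f_j(x_j)-f_j(x_i).$$
It exceeds $\epsilon$ and is non-decreasing in $i$. Piece $r$ is *active* at $(i,j)$ if $f_j(x_i)=u_j^r\cdot x_i+b_j^r$. Since $f_j$ is a minimum, an active piece satisfies
$$u_j^r\cdot(x_j-x_i)\ge g(i,j). \tag{3}$$

**Lemma 11.** *Every $U\subseteq[N]$ with $|U|\ge2$ has non-empty subsets $Y,Z$ of size $\Omega(|U|)$, with $\max Y<\min Z$, such that one piece is active at every pair in $Y\times Z$.*

*Proof.* Start with the lower and upper halves of $U$, and with $r=1$. For $s=2,\dots,k$, apply Lemma 10 to the vectors $(x_i,1)$ for $i\in Y$ and $(u_j^s-u_j^r,\ b_j^s-b_j^r)$ for $j\in Z$. Pass to the resulting subsets, and replace $r$ by $s$ if the inner products are negative. After step $s$, piece $r$ is a smallest of the first $s$ pieces throughout $Y\times Z$. ∎

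We will give each piece its own space, whose dimension we reduce step by step. Let $J\subseteq[N]$, and suppose that we have vectors $y_j^r,a_j^r\in\mathbb R^{d_r}$ for $j\in J$ and $r\in[k]$, where $0\le d_r\le d$. For $G\subseteq J$, an ellipsoid $E$ in the space of piece $r$ is

- *outer for $G$* if $y_p^r-y_q^r\in E$ for all $p,q\in G$;
- *inner for $G$* if $|a_j^r\cdot v|\le g(i,j)$ for all $v\in E$ and all $i<j$ in $G$.

Both properties pass to subsets of $G$.

**Definition 3.** These vectors form a *representation* of $J$, of *dimension* $\Delta=\sum_rd_r$ and with *heights* $h_1,\dots,h_k\ge1$, if the following hold for every $r$.

(R1) For all $p,q\in J$ and all $i<j$ in $J$,
$$\big|a_j^r\cdot(y_p^r-y_q^r)-u_j^r\cdot(x_p-x_q)\big|\le\frac{dk-\Delta}{2dk}\;g(i,j).$$

(R2) The unit ball is inner for $J$, and the ball of radius $2^{h_r}$ is outer for $J$.

Taking $y_j^r=x_j/\epsilon$ and $a_j^r=\epsilon u_j^r$ represents $[N]$ with dimension $dk$ and all heights equal to $h:=\lambda+1$.

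The error in (R1) is at most $g(i,j)/2$. By (3), a piece with $d_r=0$ is therefore not active at any pair of $J$. In particular, $\Delta=0$ implies $|J|\le1$.

**Lemma 12.** *Let $J$ have a representation, and let $U\subseteq J$ with $|U|\ge2$. There are a piece $r$ with $d_r\ge1$, an ellipsoid $E$ in its space, and non-empty sets $Y,Z\subseteq U$ of size $\Omega(|U|)$, such that $E$ is outer for $Y$ and inner for $Z$.*

*Proof.* Take $Y_0$, $Z$ and $r$ from Lemma 11. As $r$ is active, $d_r\ge1$. Let $W$ be the convex hull of the unit ball and all differences $y_p^r-y_q^r$ with $p,q\in Y_0$.

Let $i<j$ be in $Z$, and let $p,q\in Y_0$. Since $p,q<i$,
$$|u_j^r\cdot(x_p-x_q)|=|g(q,j)-g(p,j)|\le g(i,j).$$
By (R1) and (R2), it follows that $|a_j^r\cdot v|\le2g(i,j)$ for all $v\in W$. John's theorem gives an ellipsoid $E$ with $2E\subseteq W\subseteq2\sqrt d\,E$. This $E$ is inner for $Z$.

The points $y_p^r$ with $p\in Y_0$ lie in a translate of $2\sqrt d\,E$. By the usual volume bound, that translate is covered by at most $(1+8\sqrt d)^d$ translates of $E/2$. Let $Y$ consist of the indices in the fullest one. Then $E$ is outer for $Y$. ∎

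Let $\nu(E)$ be the logarithm of the ratio between the volume of $E$ and that of the unit ball. In dimension zero, the only ellipsoid is $\{0\}$ and we set $\nu=0$. For ellipsoids $L$ and $M$,
$$L\subseteq M\ \text{ and }\ \nu(M)-\nu(L)\le\ell\quad\Longrightarrow\quad M\subseteq2^\ell L. \tag{4}$$
Indeed, in coordinates where $L$ is the unit ball, the semi-axes of $M$ are all at least 1 and their product is at most $2^\ell$.

**Lemma 13.** *Let $J$ have a representation of dimension $\Delta$, and let $G\subseteq J$. For every $r$, let $L^r\subseteq M^r$ be ellipsoids that are respectively inner and outer for $G$, with $\nu(M^r)-\nu(L^r)\le\ell_r$ and $\ell_r\ge1$. Suppose that some piece $s$ with $d_s\ge1$ satisfies one of the following:*

- *(a) $\ell_s=1$;*
- *(b) some ellipsoid $E$ that is outer for $G$ does not contain $L^s$;*
- *(c) some ellipsoid $E$ that is inner for $G$ is not contained in $M^s$.*

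*Then $G$ can be partitioned into at most $4dk$ sets, each having a representation of dimension $\Delta-1$ with heights $2\ell_1,\dots,2\ell_k$.*

*Proof.* We first find $v\in M^s$ and a linear functional $\phi$ such that, for all $p,q\in G$ and all $i<j$ in $G$,
$$\phi(v)=1,\qquad|\phi(y_p^s-y_q^s)|\le1,\qquad|a_j^s\cdot v|\le2g(i,j). \tag{5}$$
If $v$ is not in the interior of an ellipsoid, there is a functional with $\phi(v)=1$ and $|\phi|\le1$ on that ellipsoid. We apply this as follows.

- In case (a), take $v$ on the boundary of $M^s$ and use $M^s$. By (4), $v\in2L^s$.
- In case (b), take $v\in L^s\setminus E$ and use $E$.
- In case (c), take $v\in E$ on the boundary of $M^s$ and use $M^s$.

This proves (5).

The values $\phi(y_p^s)$ lie in an interval of length 1. Cut it into $4dk$ equal parts, and let $G'$ be the set of indices in one part. Define the projection $Pz=z-\phi(z)v$ onto $\ker\phi$. For piece $s$, replace each $y_p^s$ by $Py_p^s$, and restrict each functional $a_j^s$ to $\ker\phi$. This lowers the dimension by one.

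Let $z=y_p^s-y_q^s$ with $p,q\in G'$. For $i<j$ in $G'$,
$$|a_j^s\cdot z-a_j^s\cdot Pz|=|\phi(z)|\,|a_j^s\cdot v|\le\frac{g(i,j)}{2dk}.$$
So (R1) holds with $\Delta-1$ in place of $\Delta$. Moreover, $Pz\in2M^s\subseteq2^{\ell_s+1}L^s$ by (4), and $\ell_s+1\le2\ell_s$.

Finally, change coordinates so that $L^s\cap\ker\phi$ and each $L^r$ with $r\ne s$ become unit balls. Transform the functionals so that their values are preserved. Then (R1) is unaffected, and (R2) holds with heights $2\ell_r$, using (4) again for $r\ne s$. ∎

### B.2 The length of a chain

Let $\Lambda=\log(Nh)\ge1$, and let $A=C_0\Lambda^{(k+1)(2k+1)}$, where $C_0=C_0(d,k)\ge1$ is sufficiently large.

**Lemma 14.** *If $J$ has a representation of dimension $\Delta$ with heights $h_r\le(4d)^{dk-\Delta}h$, then*
$$|J|\le A^\Delta\,h_1h_2\cdots h_k .$$

*Proof.* We use induction on $\Delta$. The case $\Delta=0$ was settled above, so let $\Delta\ge1$.

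**Boxes and labels.** Let $T_r$ be the power of two with $dh_r\le T_r<2dh_r$. A *box* is a product $B=I_1\times\dots\times I_k$, where $I_r$ is a closed interval of length at least 1 obtained from $[0,T_r]$ by halving zero or more times. Since $1+\log T_r=O(\Lambda)$, each box is contained in $O(\Lambda^k)$ boxes, and
$$\sum_B\operatorname{vol}(B)=\prod_rT_r(1+\log T_r)=O(\Lambda^k)\prod_rh_r. \tag{6}$$

We run a process in which every index $j\in J$ sits in a box and carries $2k$ ellipsoids $L_j^r,M_j^r$, called its *labels*. We maintain the invariant
$$L_j^r\subseteq M_j^r,\qquad \nu(L_j^r),\ \nu(M_j^r)\in I_r\qquad\text{for all }r. \tag{7}$$
Initially all indices sit in the largest box, and their labels are the balls in (R2).

**The process.** Handle the boxes in order of non-increasing volume. While the set $U$ of indices in the current box has at least two elements, perform a *round*. Apply Lemma 12 to $U$, obtaining $r$, $E$, $Y$ and $Z$, and proceed as follows.

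- Suppose that $\nu(E)$ is at most the midpoint of $I_r$. Consider each $j\in Y$. If $I_r$ has length greater than 1 and $L_j^r\subseteq E$, set $M_j^r=E$ and move $j$ to the box in which $I_r$ is replaced by its lower half. Otherwise *retire* $j$.
- Suppose that $\nu(E)$ exceeds the midpoint. Consider each $j\in Z$. If $I_r$ has length greater than 1 and $E\subseteq M_j^r$, set $L_j^r=E$ and move $j$ to the box in which $I_r$ is replaced by its upper half. Otherwise retire $j$.

Retired indices take no further part. Both rules preserve (7). Indices only move to smaller boxes, so none enters a box that has already been handled.

Each round removes a constant fraction of $U$, so there are $O(\Lambda)$ rounds per box. In the end every index is retired, except for at most one per box.

**Grouping the retired indices.** The *origin* of a label is the round in which it was assigned, or the start of the process. For an index in $B$, each such round took place in a box containing $B$. Each of its labels therefore has only $O(\Lambda^{k+1})$ possible origins.

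Group the indices retired in $B$ by the round of retirement and by the origins of all $2k$ labels. This gives $O(\Lambda^{2k(k+1)+1})$ groups.

Consider one group $G$. Its members have the same labels $L^r,M^r$. The label $L^r$ is inner for $G$, because either it is initial or $G$ lies in the set $Z$ of the round that assigned it. Likewise, $M^r$ is outer for $G$. By (7), the volume condition of Lemma 13 holds with $\ell_r$ equal to the length of $I_r$.

The members of $G$ were retired in the same round, and the reason for their retirement is one of the cases (a), (b) and (c) of Lemma 13. That lemma splits $G$ into at most $4dk$ sets with representations of dimension $\Delta-1$ and heights $2\ell_r\le4dh_r$. The induction hypothesis applies to these sets, so
$$|G|\le4dk\cdot A^{\Delta-1}\,2^k\operatorname{vol}(B).$$

**Summing.** Every box has volume at least 1, which accounts for the index that may remain in it. By (6),
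$$|J|\le O(\Lambda^{2k(k+1)+1})\,A^{\Delta-1}\sum_B\operatorname{vol}(B)=O(\Lambda^{(k+1)(2k+1)})\,A^{\Delta-1}\prod_rh_r .$$
The implicit constant does not depend on $C_0$. Taking $C_0$ at least this large completes the induction. ∎

*Proof of Theorem 3.* Apply Lemma 14 to the initial representation of $[N]$. It gives $N=O(h^k\log^\gamma(Nh))$. Since $\log^\gamma(Nh)=O(\sqrt{Nh})$, we get $N=O(h^{2k+1})$, and hence $\log(Nh)=O(\log h)$. Substituting this back gives $N=O(\lambda^k(\log\lambda)^\gamma)$. ∎

### B.3 The algorithm

The next lemma follows the symmetrization argument of [11, 17].

**Lemma 15.** *Let $X\subseteq D$ have more than $4t$ tuples, and let $S$ be a uniformly random subset of $4t$ of them, sorted by utility. The expected number of tuples of $X\setminus S$ that $S$ does not prune is at most $|X|/4$.*

*Proof.* Let $V$ be any set of $4t+1$ tuples. Call $x\in V$ *exposed* if the sorted list $V\setminus\{x\}$ does not prune it. An exposed tuple has a witness $f\in\mathcal F_k$ that is non-increasing along that list, and for which $f(x)$ exceeds all values on the list by more than $\epsilon$. So the exposed tuples, in order of decreasing utility, form a chain. By Theorem 3 there are at most $t$ of them.

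Drawing $S$ and then a uniform $x\in X\setminus S$ is equivalent to drawing a uniform $V\subseteq X$ of size $4t+1$ and then a uniform $x\in V$. Thus $x$ escapes pruning with probability at most $t/(4t+1)<1/4$. ∎

*Proof of Theorem 4.* The best tuple seen so far was either stored or pruned. If it was stored, it is returned. If it was pruned, then (1) with $f=\mathrm{util}$ shows that the top tuple of some list has regret at most $\epsilon$. The returned tuple is at least as good.

Now let the order be random. Let $X_0=D$. Let $X_q$ be the set of tuples that arrive after the $q$-th list is completed and are not pruned by the first $q$ lists. Put $X_q=\emptyset$ if that list is never completed.

Condition on the stream up to the completion of list $q$. This determines $X_q$, whose tuples then arrive in uniformly random order. If $|X_q|\le4t$, then $X_{q+1}$ is empty. Otherwise the next list is a uniform sample of $4t$ tuples of $X_q$, and Lemma 15 applies. Hence $\mathbb E|X_q|\le n4^{-q}$.

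For $q=\lceil\log n\rceil$, the set $X_q$ is empty with probability at least $1-1/n$. In that case at most $q$ lists receive a tuple. Each holds at most $4t$ tuples and costs $O(t\log t)$ comparisons, and the last step costs fewer than $q$ more. ∎

*Proof of Corollary 5.* For the upper bound, run Algorithm 1 with $\epsilon=2^{-C_1\beta}$, where $C_1=C_1(d,k)$ is large. It suffices to show that no list $S=(y_1,\dots,y_m)$ that omits $x^*$ can prune $x^*$.

For each $y_i$, select a piece of $\mathrm{util}$ that attains the minimum there. Consider the following linear inequalities in the $k(d+1)$ coefficients of an unknown minimum of $k$ affine functions:

- at each $y_i$, the selected piece is at most every other piece;
- the values of the selected pieces are non-increasing along $S$;
- at $x^*$, every piece exceeds the selected value at $y_1$ by at least 1.

A large multiple of $\mathrm{util}$ satisfies this system. After multiplication by $2^\beta$, its coefficients are integers of absolute value at most $2^{\beta+1}$. A feasible system has a solution obtained by solving a nonsingular square subsystem and setting the other unknowns to zero. By Cramer's rule, the entries of this solution have absolute value at most $2^{O(\beta)}$.

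Scaling it down gives $f\in\mathcal F_k$ that is non-increasing along $S$ and has $f(x^*)-f(y_1)\ge2^{-O(\beta)}$. For large $C_1$ this exceeds $\epsilon$, so $S$ does not prune $x^*$.

For the lower bound, let $H$ be the largest power of two with $8k^2H\log H\le\beta$. Then $H=\Theta(\beta/\log\beta)$ and $H\le\beta$. In Lemma 8, both $n$ and $K$ are now powers of two. All coordinates are integer multiples of $1/(2nK^{kH})$, and $2nK^{kH}\le K^{kH+2}\le2^\beta$. They are therefore integer multiples of $2^{-\beta}$, and Lemma 6 gives the bound. ∎
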